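# Off Environment Evaluation Beyond the $n^{-1/4}$ Rate: When Sampling the Simulator Is as Good as Knowing It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot policy can be evaluated by reweighting simulated trajectories with a density ratio learned from real and simulated transitions. Katdare, Liu and Driggs-Campbell state a sup-norm error of order $n^{-1/4}$ for this ratio, given $n$ samples of each kind. We study the same problem, under the same two assumptions, for an arbitrary function class. Suppose the rate $n^{-\alpha}$ is attainable when the simulator's distribution is known. We construct an estimator that only samples this distribution and attains, up to logarithms, the rate $n^{-\alpha}$ for $1/4\le\alpha\le1/2$ and $n^{-2\alpha^2/(1-2\alpha)}$ for $\alpha<1/4$. Both exponents are sharp. On an explicit class our exponent is $1/3$, while that of unregularized convex risk minimization is at most $2/9$. The resulting error in the return is quadratic in the horizon.

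## I. Introduction

Reinforcement learning policies for robots are usually developed in simulation, where data are cheap and failures are harmless. Since the simulator's dynamics are inexact, simulated returns can misrepresent performance on hardware.

Katdare, Liu and Driggs-Campbell [1] correct these returns with the ratio of real to simulated transition probabilities. They obtain it as a quotient of two density ratios, each fitted by convex risk minimization over a bounded class containing the truth. Their main theorem states that each fit has sup-norm error $O(n^{-1/4})$. Their bound on the return is exponential in the horizon.

No single exponent can describe every bounded class. Small classes allow faster rates, and we show that some classes allow no uniform $n^{-1/4}$ guarantee. A natural target for a given class is the best error available to someone who knows the simulator's distribution exactly. We ask how close one can come to that error from samples alone. The answer changes exactly at the exponent $1/4$.

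Our results are: (1) one estimator whose error, for every bounded class, is controlled by the optimal error with a known simulator; (2) a proof that sampling costs only logarithmic factors whenever the rate $n^{-1/4}$ is attainable with a known simulator; (3) the exact worst-case exponent below that threshold, and a polynomial separation from unregularized convex risk minimization; and (4) a bound on the return that is quadratic in the horizon.

Sections II and III cover earlier work and notation. Section IV defines the estimator and Section V states its guarantees. Section VI gives examples showing sharpness, and Section VII concludes. The proofs are in the supplementary material at the end.

## II. Related Work

### A. Model Mismatch and Density Ratios

The estimator in [1] comes from Nguyen, Wainwright and Jordan [2], who prove Hellinger rates. Later analyses treat kernel classes [3] and unbounded Hölder ratios [4]. Holzmann and Meister [5] obtain optimal pointwise rates for Hölder ratios. For convex models, Juditsky and Nemirovski [6] give near-optimal estimators under structural conditions, and Chen et al. [7] characterize sample complexity up to polynomial factors.

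We require neither smoothness nor convexity, so neural network classes are covered. We know of no earlier sharp comparison between a known and a sampled reference distribution at this generality.

### B. Off-Policy Evaluation and Unknown Designs

Katdare, Jiang and Driggs-Campbell [8] avoid products of ratios by adding weight and value classes. Their density ratio step still contributes an $n^{-1/4}$ term.

Robins and Ritov [9] showed that ignorance of sampling probabilities can prevent uniform estimation. Our lower bound adapts their phenomenon, and our example against risk minimization is in the spirit of Birgé and Massart [10]. For smoothness classes, a related threshold appears in the equivalence of regression and white noise [11].

Our upper bound uses the classical reduction of ratio estimation to binary labels [12], the less-noisy order of channels [13], and the hybrid argument used to tensorize that order [14]. It also uses the information chain rule as in [15], the stability of the exponential mechanism [16], and an inequality from [17].

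## III. Preliminaries

### A. MDPs and Importance Sampling

The simulator and the target environment share states, actions, an initial distribution, and a reward with $|r|\le R$. Their transition kernels are $\mathcal P_{tr}$ and $\mathcal P_{te}=\zeta\,\mathcal P_{tr}$. For a policy $\pi$, discount $\gamma\in(0,1]$ and horizon $T\le\infty$, define

$$
J^{\hat\zeta}(\pi)=\mathbb E^\pi_{tr}\sum_{t<T}\gamma^t r(s_t,a_t)\prod_{i=1}^{t}\hat\zeta(s_i\mid s_{i-1},a_{i-1}). \tag{3.1}
$$

The true return is $J^\zeta(\pi)$. We assume that $T_\gamma=\min\{T,1/(1-\gamma)\}$ is finite.

### B. Estimating the Importance Sampling Factor

We observe independent samples $x_1,\dots,x_n\sim P$ from the target environment and $x'_1,\dots,x'_m\sim Q$ from the simulator. Both laws are unknown. The goal is to estimate $g^*=dP/dQ$ using a class $\mathcal G$ of functions on the sample space $\Omega$. The method of [1] takes $m=n$ and minimizes

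$$
\hat\ell(g)=\frac1n\sum_i g(x_i')-\frac1n\sum_i\log g(x_i) \tag{3.2}
$$

plus a regularizer.

### C. The Known-Simulator Benchmark

Suppose $Q$ is known and we observe a Poisson process with intensity $k\,g\,dQ$. Let $\rho_k=\rho_k(\mathcal G,Q)$ be the infimum of the radii $\rho$ for which some, possibly randomized, estimator satisfies

$$
\Pr\nolimits_g\{\|\tilde g-g\|_\infty\le\rho\}\ge 3/4\qquad\text{for all }g\in\mathcal G. \tag{3.3}
$$

The Poisson model accommodates members of $\mathcal G$ that do not integrate to one. By thinning, $\rho_k$ is nonincreasing in $k$.

If $\mathcal G$ consists of $Q$-densities, the observation is a Poisson$(k)$ number of real samples. For $k=8n$ there are at least $n$ of them with probability $0.95$, and samples from $Q$ can be generated freely. For such a class, every two-sample estimator therefore has worst-case error at least $\rho_{8n}$ at confidence $4/5$, whatever $m$ is.

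Let $\mathcal N(\epsilon)$ be the least number of sets of sup-norm diameter at most $\epsilon$ that cover $\mathcal G$. Define

$$
\tau_m=\frac1m+\sup_{\epsilon>0}\epsilon^2\min\Big\{1,\frac{\log\mathcal N(\epsilon)}m\Big\}. \tag{3.4}
$$

This quantity depends only on $\mathcal G$ and $m$.

## IV. Off Environment Policy Evaluation

### A. Methodology

We pool the two samples and label each point by its origin. Given the pooled points, the distribution of the labels depends on $g^*$ alone. We can therefore solve the conditional estimation problem without knowing $Q$.

**Algorithm 1.** Let $c_1$ be a small constant depending only on the bounds $\nu,\mu$ of Assumption 5.1. Set

$$
\theta=\frac{c_1\min\{n,1/\tau_m\}}m,\qquad L=\lceil\log_2m\rceil+14,\qquad b=\Big\lfloor\frac m{3L}\Big\rfloor.
$$

1. Form $\mathcal G_0\subseteq\mathcal G$ by taking one member from each set of a smallest cover of diameter $2\sqrt{\tau_m}$.
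2. Draw $3bL$ independent labels $Y_i\sim\mathrm{Ber}(\theta/(1+\theta))$. Let $X_i$ be the next unused real sample if $Y_i=1$, and the next unused simulator sample otherwise.
3. Hold the $X_i$ fixed and consider the model
$$
Y_i\sim\mathrm{Ber}\Big(\frac{\theta g(X_i)}{1+\theta g(X_i)}\Big)\ \text{independently},\qquad g\in\mathcal G_0. \tag{4.1}
$$
Find the smallest $\hat w$ for which some randomized rule from labels to $\mathcal G_0$ has error at most $\hat w$ with probability at least $19/20$, for every $g\in\mathcal G_0$.
4. Apply that rule to the observed labels.

If $b=0$ or the real samples run out, return any member of $\mathcal G$. The set $\mathcal G_0$ is finite by (A.1) below, so Step 3 consists of finitely many linear programs.

For confidence $1-\delta$, let $K$ be the smallest odd integer at least $8\log(1/\delta)$. Divide each sample into $K$ equal groups and run the algorithm on each pair of groups. Our estimator $\hat g$ is the pointwise median of the outputs.

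### B. Estimating $\zeta$

Following [1], write $\zeta=g^*/h^*$, where $g^*$ is the ratio for $(s,a,s')$ and $h^*$ is the ratio for $(s,a)$. As there, this identity is taken to hold wherever the evaluated policies go. We estimate both ratios as above and set $\hat\zeta=\hat g/\hat h$.

## V. Error Analysis

### A. Estimation Error

We use the two assumptions of [1].

**Assumption 5.1.** Every $g\in\mathcal G$ takes values in $[\nu,\mu]$, where $0<\nu<1<\mu$.

**Assumption 5.2.** The true ratio $g^*$ belongs to $\mathcal G$.

**Theorem 5.1.** There are constants $c,C>0$, depending only on $\nu$ and $\mu$, with the following property. Let $m\ge3$ and $0<\delta<1$, and suppose

$$
k:=\frac{c\,\min\{n,1/\tau_m\}}{\log^7m\,\log(2/\delta)}\ge1.
$$

For every $(\mathcal G,P,Q)$ satisfying Assumptions 5.1 and 5.2, with probability at least $1-\delta$,

$$
\|\hat g-g^*\|_\infty\le C\big(\rho_k(\mathcal G,Q)\log m+k^{-1/2}\big). \tag{5.1}
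$$

A rate for the benchmark itself limits $\tau_m$. The next theorem therefore needs no entropy assumption.

**Theorem 5.2.** Under the same two assumptions, suppose $\rho_k\le Ak^{-\alpha}$ for all $k\ge1$, where $0<\alpha\le1/2$. Put

$$
\alpha^\dagger=\begin{cases}\alpha,&\alpha\ge1/4,\\[2pt] \dfrac{2\alpha^2}{1-2\alpha},&\alpha<1/4.\end{cases}
$$

For $n\ge1$ and $m\ge3$, with probability at least $1-\delta$,

$$
\|\hat g-g^*\|_\infty\le C'\big(n^{-\alpha}+m^{-\alpha^\dagger}\big)\log^5m\,\sqrt{\log(2/\delta)}. \tag{5.2}
$$

If $\alpha\ge1/4$, then also $\tau_m\le C'/m$. The constant $C'$ depends only on $\nu,\mu,A,\alpha$. The estimator does not know $Q$, $A$ or $\alpha$.

To compare with [1], take any class of $Q$-densities on which their $n^{-1/4}$ bound holds uniformly. Section III-C gives $\rho_k=O(k^{-1/4})$. With $m=n$ and fixed $\delta$, (5.1) then holds for $k\asymp n/\log^7n$, while no estimator can beat $\rho_{8n}$. On every such class we thus replace $n^{-1/4}$ by the optimal error, up to logarithmic losses and an additive root-$n$ term.

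### B. Evaluation Error

The next two statements are elementary consequences of sup-norm control. Their hypothesis is supplied by applying Theorem 5.1 or 5.2 to both ratios.

**Lemma 5.1.** Suppose $\hat g,g^*,\hat h,h^*$ take values in $[\nu,\mu]$ and both sup-norm errors are at most $\varepsilon$. Then $\|\log(\hat\zeta/\zeta)\|_\infty\le2\varepsilon/\nu$.

**Theorem 5.3.** If in addition $\varepsilon T_\gamma\le\nu/4$, then

$$
\sup_\pi|J^{\hat\zeta}(\pi)-J^\zeta(\pi)|\le 8RT_\gamma^2\,\varepsilon/\nu. \tag{5.3}
$$

## VI. Examples and Results

One family of classes answers two questions:

1. Is the loss below the exponent $1/4$ unavoidable?
2. Does minimizing (3.2) already achieve our rates?

Fix $0<\alpha<1/2$ and put $p=1/\alpha-2$. Let $\Omega=\{\pm1\}^{\mathbb N}\cup\{t_+,t_-\}$, and let $U$ be the uniform law on the cube $\{\pm1\}^{\mathbb N}$. Write $x_j$ for the $j$th coordinate of a point of the cube. The class $\mathcal G_\alpha$ consists of the constant $1$ and the functions

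$$
g_{\epsilon,z,j}(x)=\frac{1+\epsilon x_j}{1+z\epsilon/2},\qquad g_{\epsilon,z,j}(t_\pm)=1\pm\frac{z\epsilon^{2\alpha}}2, \tag{6.1}
$$

where $\epsilon\in\{2^{-2},2^{-3},\dots\}$, $z=\pm1$ and $1\le j\le\exp(\epsilon^{-p})$. All values lie in $[1/2,3/2]$. Let $\mathcal Q$ be the set of laws whose restriction to the cube has a $U$-density in $[1/4,2]$.

**Theorem 6.1.** There are $A,c>0$, depending only on $\alpha$, such that the following hold.

**(a)** For all $Q\in\mathcal Q$ and $k\ge1$, $\rho_k(\mathcal G_\alpha,Q)\le Ak^{-\alpha}$.

**(b)** For all $m\ge n\ge1$ and every two-sample estimator $\tilde g$, there are $Q\in\mathcal Q$ and a $Q$-density $g^*\in\mathcal G_\alpha$ with

$$
\Pr\big\{\|\tilde g-g^*\|_\infty\ge c\,m^{-2\alpha^2/(1-2\alpha)}\big\}\ge0.4.
$$

**(c)** Let $\alpha>1/4$, $m=n$, and $P=Q=(1-\omega)U+\frac\omega2(\delta_{t_+}+\delta_{t_-})$ with $\omega\le n^{-2}$. With probability tending to one, every minimizer of (3.2) over $\mathcal G_\alpha$ has sup-norm error at least $c\,n^{-2\alpha^2}$.

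Parts (a) and (b) show that $\alpha^\dagger$ is sharp for $\alpha<1/4$. In that range, about $n^{1/(2\alpha)-1}$ simulator samples are sufficient, and in the worst case necessary, to retain the rate $n^{-\alpha}$. The term $n^{-\alpha}$ is unavoidable on any class of $Q$-densities with $\rho_k\asymp k^{-\alpha}$, by Section III-C. Taking $\alpha=1/3$ in (a) and (c) gives the separation stated in the abstract.

## VII. Conclusion and Remarks

The exponent $1/4$ is the exact threshold for replacing a known simulator distribution by a sample as large as the real one. At or above it, the replacement costs only logarithms for every bounded class. Below it, the worst-case exponent drops to $2\alpha^2/(1-2\alpha)$.

These results concern sample complexity with independent transitions. The linear programs in Algorithm 1 can be exponentially large, and we have not optimized the logarithms or the dependence on $\nu$ and $\mu$. As in [1], the return (3.1) is an exact simulator expectation.

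## Supplementary Material

We first show that the pooled labels carry nearly as much information as a benchmark sample, under every prior. We then turn this comparison into an error bound.

Sections A–D analyze one run of Algorithm 1. Write $\tau=\tau_m$ and assume

$$
k=c_0\min\{n,1/\tau\}/\log^7m\ge1.
$$

We choose $c_1\le1/(2\mu)$ small first, and then $c_0$. Constants $C$ depend only on $\nu$ and $\mu$. Since $m\ge1/\tau\ge1/c_0$, we may take $m$ large and $\tau<1$. Then $L\asymp\log m$, $b\asymp m/\log m$ and $\theta\mu\le1/2$. We write $\|\cdot\|_Q$ for the $L^2(Q)$ norm.

### A. Norms on the Pool

Definition (3.4) implies

$$
\log\mathcal N(\epsilon)\le m\tau/\epsilon^2\qquad(\epsilon>\sqrt\tau). \tag{A.1}
$$

In particular, $\log|\mathcal G_0|\le m$.

For the analysis, extend the real sample to an infinite sequence. Section D accounts for the chance of needing more than $n$ points. The pairs $(X_i,Y_i)$ are then i.i.d., with

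$$
X_i\sim M=\frac{1+\theta g^*}{1+\theta}Q\ge\frac Q2,\qquad \Pr(Y_i=1\mid X_i)=\theta\varphi(g^*(X_i)),
$$

where $\varphi(u)=u/(1+\theta u)$ is $1$-Lipschitz.

Let $\mathcal K$ be the set of differences of two members of $\operatorname{conv}\{\varphi\circ g:g\in\mathcal G_0\}$. Divide the pool into $L$ blocks of size $3b$. For one block, take an independent uniform permutation $\sigma$ of its indices. Let $\|f\|_j^2$ be the average of $f^2$ over the points indexed by $\sigma(j),\dots,\sigma(3b)$. Define the following function of the block's points:

$$
\xi=\mathbb E_\sigma\max_{j\le2b}\sup_{f\in\mathcal K}\big(\|f\|_Q^2-4\|f\|_j^2\big)\ge0.
$$

**Lemma A.1.** $\mathbb E\xi\le C\tau\log^6m$.

*Proof.* Let $\mathfrak R_u=\sup_{y_1,\dots,y_u}\mathbb E\sup_{f\in\mathcal K}|u^{-1}\sum_i e_if(y_i)|$, where the $e_i$ are independent uniform signs. Theorem 1 of [17], applied to the square loss and followed by the arithmetic–geometric mean inequality, gives the following for a class bounded by $\mu$. For $u$ independent points from $M$, with probability at least $1-\eta$, every $f$ in the class satisfies

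$$
\|f\|_M^2\le\frac2u\sum_{i=1}^uf(X_i)^2+C\Big(\mathfrak R_u^2\log^3u+\frac{\log(1/\eta)}u\Big).
$$

Taking convex hulls does not change Rademacher averages. For $b\le u\le3b$, Dudley's bound and (A.1) therefore give

$$
\mathfrak R_u\le C\sqrt\tau+\frac C{\sqrt b}\int_{\sqrt\tau}^{\mu}\frac{\sqrt{m\tau}}\epsilon\,d\epsilon\le C\sqrt\tau\log^{3/2}m.
$$

For fixed $\sigma$ and $j$, the points defining $\|\cdot\|_j$ are i.i.d. from $M$. Take $\eta=m^{-2}$, apply a union bound over $j$, and use $Q\le2M$. The exceptional event contributes at most $\mu^2/m\le\mu^2\tau$. ∎

### B. Comparing Information

Fix the points of one block. Let $G$ have any prior on $\mathcal G_0$, and let $Y$ be the block's labels under (4.1).

For comparison, let $V=(V_1,\dots,V_b)$ be conditionally i.i.d. given $G$. Each $V_i$ has the sub-probability law $\lambda G\,dQ$ on $\Omega$ and is blank with the remaining probability. Let $S$ be any finite-valued variable such that $S,Y,V$ are independent given $G$.

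**Lemma B.1.** If $\lambda\le\nu\theta/(768\mu)$, then

$$
I(S;V)\le I(S;Y)+\Delta,\qquad \Delta:=C\lambda b\,(\xi+\tau\log^2m).
$$

The quantity $\Delta$ depends neither on the prior nor on $S$.

*Proof.* Put $\Phi=\varphi\circ G$ and $Z_j=(\sigma(j),Y_{\sigma(j)})$. For $0\le t<b$ and $1\le i\le b$, define

$$
H_{t,i}=(Z_1,\dots,Z_{t+i-1},V_{i+1},\dots,V_b).
$$

For $i<b$ we have $(H_{t,i},Z_{t+i})=(H_{t,i+1},V_{i+1})$. Telescoping and data processing give, for every $t$,

$$
I(S;V)-I(S;Y)\le\sum_{i=1}^b\big[I(S;V_i\mid H_{t,i})-I(S;Z_{t+i}\mid H_{t,i})\big]. \tag{B.1}
$$

We abbreviate $H=H_{t,i}$.

*Information in a label.* Let $B$ and $S'$ be functions of $(G,S)$, and put

$$
f=\mathbb E[\Phi\mid H,B,S']-\mathbb E[\Phi\mid H,B]\in\mathcal K.
$$

The next index is uniform among the unrevealed indices, and the mean of its label is linear in $\Phi$. Also, $\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(u'))\ge(u-u')^2/(2\max\{u,u'\})$. Hence $I(S';Z_{t+i}\mid H,B)\ge\frac\theta{2\mu}\mathbb E\|f\|_{t+i}^2$. By the definition of $\xi$,

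$$
\mathbb E\|f\|_Q^2\le\frac{8\mu}\theta I(S';Z_{t+i}\mid H,B)+\xi. \tag{B.2}
$$

*Posterior variances.* Put $v_B(x)=\operatorname{Var}(\Phi(x)\mid H,B)$. For $s>\tau$, let $S'$ be the cell containing $G$ in a partition into $\mathcal N(\sqrt s)$ sets of diameter at most $\sqrt s$. The variance of $\Phi(x)$ within a cell is at most $s$. The law of total variance therefore gives

$$
\mathbb E\int(v_B-s)_+\,dQ\le\mathbb E\|f\|_Q^2.
$$

For fixed $i$, the information terms in (B.2) sum over $t$ to at most $\log\mathcal N(\sqrt s)$, by the chain rule. With (A.1), this yields

$$
\frac1b\sum_t\mathbb E\int(v_B-s)_+\,dQ\le\frac{8\mu m\tau}{\theta bs}+\xi.
$$

For $0\le v\le\mu^2$ we have $v^2\le2\tau^2+4\int_\tau^{\mu^2}(v-s)_+\,ds$. Integrating over $s$ gives

$$
\frac1b\sum_t\mathbb E\|v_B\|_Q^2\le C\Big(\xi+\frac{\tau\log^2m}\theta\Big). \tag{B.3}
$$

*Information in $V_i$.* Let $a=\mathbb E[G\mid H,S]$ and $a'=\mathbb E[G\mid H]$. The law of $V_i$ is affine in $G$. Bounding KL divergence by chi-square divergence gives

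$$
I(S;V_i\mid H)\le\Big(\frac\lambda\nu+2\lambda^2\Big)\mathbb E\|a-a'\|_Q^2\le\frac{2\lambda}\nu\mathbb E\|a-a'\|_Q^2.
$$

The inverse of $\varphi$ is $u\mapsto u/(1-\theta u)$. On $[0,\mu]$ its first two derivatives are at most $4$ and $16\theta$. Taylor's theorem gives

$$
|a-a'|\le4|f|+8\theta(v_S+v_\varnothing),
$$

where now $f=\mathbb E[\Phi\mid H,S]-\mathbb E[\Phi\mid H]$ and $\varnothing$ denotes a constant $B$. Squaring and using (B.2),

$$
I(S;V_i\mid H)\le\frac{768\mu\lambda}{\nu\theta}I(S;Z_{t+i}\mid H)+C\lambda\Big(\xi+\theta^2\mathbb E\|v_S\|_Q^2+\theta^2\mathbb E\|v_\varnothing\|_Q^2\Big).
$$

The first coefficient is at most one. Substitute into (B.1), average over $t$, and apply (B.3). ∎

### C. From Information to Estimation

Fix all the pooled points. Take $\lambda$ as in Lemma B.1, and let $\Delta_j$ be the value of $\Delta$ for block $j$.

**Lemma C.1.** Suppose a randomized estimator $\tilde g(V)\in\mathcal G_0$ satisfies $\mathbb E_g\|\tilde g-g\|_\infty\le\bar\rho$ for all $g\in\mathcal G_0$. For $w>0$, put

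$$
\kappa=m2^{-L}+\frac{4L\bar\rho}w+\sum_{j=1}^L2^{j-L}\Delta_j.
$$

In model (4.1), there is a rule whose error exceeds $w$ with probability at most $\kappa+\sqrt{\kappa/2}$, for every $g\in\mathcal G_0$.

*Proof.* By the finite minimax theorem, it suffices to give a rule for each prior $\Pi$. For $\beta>0$, define

$$
D_\beta(\Pi)=\min_S\big\{\mathbb E\|G-S\|_\infty+I(G;S)/\beta\big\},
$$

where $G\sim\Pi$ and $S\in\mathcal G_0$ is generated from $G$ by a channel.

Let $q$ be the marginal law of a minimizer. Every channel satisfies $I(G;S)\le\mathbb E\,\mathrm{KL}(q_G\|q)$, where $q_G$ is its output law given $G$, and equality holds for that minimizer. The Gibbs variational principle then shows that

$$
q_g(h)\propto q(h)e^{-\beta\|g-h\|_\infty}
$$

is also a minimizer. For this channel, the triangle inequality gives $\mathrm{KL}(q_g\|q_{g'})\le2\beta\|g-g'\|_\infty$. Consequently,

$$
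I(G;S\mid V)\le\mathbb E\,\mathrm{KL}(q_G\|q_{\tilde g})\le2\beta\bar\rho.
$$

Let $Y$ be the labels of block $j$. We have $I(G;S\mid Y)=I(G;S)-I(S;Y)$, and likewise for $V$. Lemma B.1 thus gives $I(G;S\mid Y)\le2\beta\bar\rho+\Delta_j$. Using the same channel for the posterior $\Pi_Y$,

$$
\mathbb ED_{\beta/2}(\Pi_Y)\le D_\beta(\Pi)+4\bar\rho+2\Delta_j/\beta. \tag{C.1}
$$

Start at $\beta=2^L/w$, where the choice $S=G$ gives $D_\beta\le wm2^{-L}$. Apply (C.1) to the blocks in order, each time with the current posterior as the prior. This is valid because the blocks are independent given $G$ and $\Delta_j$ does not depend on the prior. The final posterior $\Pi'$ satisfies $\mathbb ED_{1/w}(\Pi')\le w\kappa$.

Given all the labels, take a minimizer $S$ for $D:=D_{1/w}(\Pi')$. Then $\Pr(\|G-S\|_\infty>w)\le D/w$ and $I(G;S)\le D/w$. Output an independent draw from the marginal law of $S$. By Pinsker's inequality, its failure probability is at most $D/w+\sqrt{D/(2w)}$. Averaging and Jensen's inequality finish the proof. ∎

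### D. Proof of Theorem 5.1

Take $K_0=\lceil8\log m\rceil$ and $\lambda=2K_0k/b$. Then $\lambda\le C(c_0/c_1)\theta$. For small $c_0$, Lemma B.1 applies, and Lemma A.1 gives

$$
\mathbb E\Delta_j\le Ck\tau\log^7m\le Cc_0\le2\cdot10^{-5}.
$$

*Constructing $\tilde g$.* Draw $N\sim\mathrm{Poisson}(b/2)$. In an infinite sequence of $V_i$, the nonblank values among the first $N$ form a Poisson process of intensity $K_0k\,g\,dQ$. Random splitting gives $K_0$ independent benchmark samples.

On each, run an estimator satisfying (3.3) with $\rho=\rho_k+1/m$. Return a member of $\mathcal G_0$ within $\rho$ of more than half the outputs. If there is none, or if $N>b$, return any member. Except with probability $e^{-K_0/8}+e^{-b/6}\le2/m$, we have $N\le b$ and the true $g$ qualifies. Every qualifying member is then within $2\rho$ of $g$. We may therefore take $\bar\rho=2\rho_k+(2+2\mu)/m$.

*Bounding $\hat w$.* Set $w=4\cdot10^4L\bar\rho$. By Markov's inequality, with probability at least $19/20$ over the pooled points, $\sum_j2^{j-L}\Delta_j\le8\cdot10^{-4}$. On this event $\kappa\le10^{-3}$, so Lemma C.1 gives $\hat w\le w$.

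*Returning to $g^*$.* Choose $g_0\in\mathcal G_0$ within $2\sqrt\tau$ of $g^*$. Given any pooled points, the label laws under $g^*$ and $g_0$ have KL divergence at most $Cm\theta\tau\le Cc_1$. For small $c_1$, their total variation distance is at most $1/20$. The selected rule fails under $g_0$ with probability at most $1/20$. The real samples run out with probability at most $m\theta/n\le c_1\le1/20$.

Adding the four failure probabilities, one run has error at most

$$
w+2\sqrt\tau\le C(\rho_k\log m+k^{-1/2})
$$

with probability at least $4/5$.

*General $\delta$.* Under the theorem's hypothesis with $c$ small, the $K\le C\log(2/\delta)$ groups have sizes $n'\ge n/(2K)$ and $m'\ge m/(2K)$. By (3.4), $\tau_{m'}\le2K\tau_m$. Each group's value of $k$ is thus at least the one in the theorem. By Hoeffding's inequality, a majority of the runs succeed with probability at least $1-e^{-K/8}\ge1-\delta$. Their pointwise median then satisfies (5.1). ∎

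### E. Proof of Theorem 5.2

Put $\alpha_0=\min\{\alpha,1/4\}$ and $p_0=1/\alpha_0-2\ge2$. Constants may now also depend on $A$ and $\alpha$.

For $\epsilon\le\mu$, consider a subset of $\mathcal G$ of diameter at most $2\epsilon$. Suppose it contains $N$ functions pairwise more than $\epsilon/2$ apart. At $k=\max\{1,(5A/\epsilon)^{1/\alpha_0}\}$ we have $\rho_k<\epsilon/4$, so these functions can be identified with probability $3/4$. Their Poisson laws have pairwise KL divergence at most $4k\epsilon^2/\nu$. Fano's inequality gives

$$
\tfrac34\log N\le4k\epsilon^2/\nu+\log2\le C\epsilon^{-p_0}.
$$

A maximal separated set yields a cover of diameter $\epsilon$. Hence $\log\mathcal N(\epsilon)\le\log\mathcal N(2\epsilon)+C\epsilon^{-p_0}$. Since $\mathcal N(\mu)=1$, summing over scales gives $\log\mathcal N(\epsilon)\le C\epsilon^{-p_0}$, and so $\tau_m\le Cm^{-2/p_0}$.

The exponent $2/p_0$ equals $1$ for $\alpha\ge1/4$ and $2\alpha/(1-2\alpha)$ otherwise. Substitution in Theorem 5.1 proves (5.2). If the value of $k$ there is below one, the trivial error bound $\mu$ suffices. ∎

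### F. Proofs of Lemma 5.1 and Theorem 5.3

The logarithm is $1/\nu$-Lipschitz on $[\nu,\mu]$, which proves the lemma.

Put $a=2\varepsilon/\nu$, so that $aT_\gamma\le1/2$. A product of $t$ estimated ratios is within a factor $e^{\pm at}$ of the true product, which has simulator expectation one. The error in the return is therefore at most

$$
R\sum_{t<T}\gamma^t(e^{at}-1)\le Ra\sum_{t<T}t(\gamma e^a)^t.
$$

If $T_\gamma=T$, the last sum is at most $T^2$. Otherwise $\gamma e^a\le\sqrt\gamma$, and the sum is at most $(1-\sqrt\gamma)^{-2}\le4T_\gamma^2$. ∎

### G. Proof of Theorem 6.1

**(a)** On the cube, $g=u+vx_j$ with $u=1/(1+z\epsilon/2)$ and $v=\epsilon u$. The constant function corresponds to $\epsilon=0$. Let $q$ be the known density of $Q$ on the cube. Summing over the Poisson points in the cube, define

$$
\hat u=\frac1k\sum_x\frac1{q(x)},\qquad \hat v_l=\frac1k\sum_x\frac{x_l}{q(x)}\qquad\big(l\le\exp(k^{1-2\alpha})\big).
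$$

Their means are $u$ and $v\mathbf 1\{l=j\}$. Their variances are at most $6/k$, and each point contributes at most $4/k$ in absolute value. By Bernstein's inequality and a union bound, with probability at least $3/4$ we have $|\hat u-u|\le Ck^{-1/2}$, and every $\hat v_l$ has error at most $\eta:=Ck^{-\alpha}$.

The values $g(t_\pm)$ are $2\alpha$-Hölder functions of $z\epsilon=2(1/u-1)$. Substituting $\hat u$, clipped to $[1/2,3/2]$, estimates them within $Ck^{-\alpha}$.

On the cube, output $\hat u+\hat v_lx_l$ for the $l$ that maximizes $\hat v_l$. If $j$ is among the tested indices and $v>2\eta$, then $l=j$. If $j$ is not tested, then $\epsilon<k^{-\alpha}$. So either $l=j$, or both $v$ and $|\hat v_l|$ are $O(k^{-\alpha})$. In each case the error is $O(k^{-\alpha})$.

**(b)** Take the largest admissible $\epsilon$ with $\epsilon^{-p}\ge10m$, so that $\epsilon\ge cm^{-1/p}$. Put $N=\lfloor\exp(\epsilon^{-p})\rfloor$, $\omega=1/(100m)$, and

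$$
Q_{z,j}=(1-\omega)(1+zx_j/2)U+\tfrac\omega2(\delta_{t_+}+\delta_{t_-})\in\mathcal Q.
$$

Then $P_{z,j}=g_{\epsilon,z,j}Q_{z,j}$ is a probability law. It gives mass $\omega$ to $\{t_+,t_-\}$, and on the cube it equals $(1-\omega)(1+a_zx_j)U$, where

$$
a_z=\frac{\epsilon+z/2}{1+z\epsilon/2}\in[-1,1].
$$

Setting $\omega=0$ changes the law of the two samples by at most $0.02$ in total variation. Let $\Lambda_{z,j}$ be the resulting density with respect to $U^{n+m}$. Under $U^{n+m}$, these densities are independent across $j$, with mean one and second moment at most $4^m$. Their average over $j\le N$ has variance at most $4^m/N\le4\cdot10^{-4}$. The corresponding mixture is therefore within $0.01$ of $U^{n+m}$ in total variation.

The original mixtures for $z=1$ and $z=-1$ are thus within $0.06$ of each other, while their values $g(t_+)$ differ by $\epsilon^{2\alpha}$. Every estimator has error at least $\epsilon^{2\alpha}/2$ with probability at least $0.47$ for some $(z,j)$. Finally, $2\alpha/p=2\alpha^2/(1-2\alpha)$.

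**(c)** Here $g^*=1$ and $0<p<2$. With probability tending to one, all samples lie in the cube. Let $W_j$ be the real sample mean of coordinate $j$ minus its simulator sample mean. The variables $nW_j$ are independent sums of $2n$ uniform signs. Taylor expansion gives, uniformly over the class,

$$
\hat\ell(g_{\epsilon,z,j})=1-\epsilon W_j+O(\epsilon^2).
$$

Put $\psi(\epsilon)=\epsilon^{1-p/2}/\sqrt n$, and take a dyadic $\epsilon_1\in[c_2n^{-\alpha}/2,\,c_2n^{-\alpha}]$. We use the binomial bounds $\Pr(W_j\ge s)\le e^{-ns^2/4}$ for $s\ge0$ and $\Pr(W_j\ge s)\ge ce^{-Cns^2}$ for $0\le s\le1/2$. Together with independence and a union bound, they give an absolute $c_3\in(0,1]$ such that, with probability tending to one,

$$
\epsilon_1\max_jW_j\ge c_3\psi(\epsilon_1),\qquad \epsilon\max_jW_j\le3\psi(\epsilon)\quad\text{for all dyadic }\epsilon\le\epsilon_1.
$$

Each maximum runs over the indices allowed at that level.

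Since $\epsilon^2/\psi(\epsilon)=(\epsilon n^\alpha)^{1/(2\alpha)}$, a small $c_2$ makes the Taylor remainder at most $c_3\psi(\epsilon)/2$ for all $\epsilon\le\epsilon_1$. Some member of the class then has risk at most $1-c_3\psi(\epsilon_1)/2$. Members at level $\epsilon\le\epsilon_1$ have risk at least $1-4\psi(\epsilon)$, and the constant function has risk $1$.

Because $\psi$ is proportional to a positive power of $\epsilon$, every minimizer has $\epsilon\ge c\epsilon_1$. Its error at $t_+$ is $\epsilon^{2\alpha}/2\ge c\,n^{-2\alpha^2}$. ∎
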